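# Tight Gradient Complexity of Variance Reduced Langevin Dynamics: SVRG Samples Faster than SARAH

Claude

*Autonomous unpublished manuscript*

## Abstract

SVRG-LD and SARAH-LD are two variance reduced versions of stochastic gradient Langevin Dynamics. Under smoothness and a Log-Sobolev inequality they have so far had the same guarantee, and optimization theory suggests that SARAH should be the better estimator. We ask which of them really samples faster, and find that it is SVRG-LD. For $n$ components in dimension $d$ and a bounded condition number, the gradient complexity of optimally tuned SVRG-LD to reach KL-divergence $\epsilon$ is $\tilde\Theta(n+\sqrt{d/\epsilon}+\sqrt{nd}\,\epsilon^{-1/4})$, attained with batch size one. SARAH-LD obeys the same lower bound, and in addition needs $\Omega(n^{2/3}(d/\epsilon)^{1/3})$ gradients, whatever its step size, batch size and epoch length. We match this bound when $\epsilon\le d^{-3}$. In particular, the known rate $\tilde O(n+d\sqrt n/\epsilon)$ is tight for neither algorithm.

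## 1 Introduction

### 1.1 Background and Organization

Sampling from a Gibbs distribution $\mathrm d\nu\propto e^{-\gamma F}\mathrm dx$ with $F=\frac1n\sum_{i=1}^nf_i$ is a basic task in Bayesian learning. Each step of the Langevin Monte Carlo method (LMC) requires $n$ component gradients, which led Welling and Teh (2011) to use mini-batches (SGLD). Dubey et al. (2016) added the SVRG estimator of Johnson and Zhang (2013). The resulting algorithm, SVRG-LD, was analysed for strongly log-concave targets by Chatterji et al. (2018) and Zou et al. (2018).

Building on Vempala and Wibisono (2019), Kinoshita and Suzuki (2022) needed only smoothness and a Log-Sobolev inequality (LSI). They also treated SARAH-LD, which uses the recursive estimator of Nguyen et al. (2017). With batch size $B$ and epoch length $m$ equal to $\sqrt n$, they obtained for both algorithms the gradient complexity $\tilde O(\kappa^2(n+d\sqrt n/\epsilon))$, where $\kappa$ is the condition number. They attributed this tie to the injected noise and suggested that the order might be tight.

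The tie is surprising. In non-convex optimization, the guarantees scale as $n^{2/3}$ for SVRG (Reddi et al., 2016) and as $n^{1/2}$ for the recursive estimator (Fang et al., 2018). It is therefore natural to ask:

> *When each is tuned as well as possible, is one of the two estimators better for sampling?*

The mean square error of the estimators cannot decide this. Squared increments add up along a Brownian path, so with step size $\eta$ both errors are of order $dm\eta/B$. The difference lies in how long an error lasts. SVRG draws a fresh error at every step, whereas SARAH carries each error to the end of the epoch. We show that this persistence reverses the ranking suggested by optimization.

Section 2 fixes the setting. Section 3 gives the upper bounds and Section 4 the lower bounds. All proofs are in the appendices.

### 1.2 Contributions

We determine the gradient complexity of SVRG-LD in $n$, $d$ and $\epsilon$ simultaneously, up to logarithms. We do the same for SARAH-LD when $\epsilon\le d^{-3}$, and up to a factor $d^{1/6}$ otherwise. The upper bounds use neither convexity nor a Lipschitz Hessian. The lower bounds already hold for Gaussian targets with strongly convex components. It follows that SARAH-LD is never faster than SVRG-LD by more than logarithmic factors, and can be polynomially slower. Table 1 gives a summary.

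**Table 1.** Gradient complexity to bring the criterion below $\epsilon$, for a fixed condition number.

| Work | Method | Major assumptions | Criterion | Gradient complexity |
|---|---|---|---|---|
| Zou et al. (2018) | SVRG-LD | Smooth, strongly log-concave, Lipschitz Hessian | $W_2^2$ | $\tilde O(n+\sqrt{nd/\epsilon})$ |
| Kinoshita and Suzuki (2022) | Both | Smooth, LSI | KL | $\tilde O(n+d\sqrt n/\epsilon)$ |
| **This paper** | SVRG-LD | Smooth, LSI | KL | $\tilde\Theta(n+\sqrt{d/\epsilon}+\sqrt{nd}\,\epsilon^{-1/4})$ |
| **This paper** | SARAH-LD | Smooth, LSI, $\epsilon\le d^{-3}$ | KL | $\tilde\Theta(n+\sqrt{d/\epsilon}+n^{2/3}(d/\epsilon)^{1/3})$ |

### 1.3 Other Related Works

Several works sharpen the bias of SGLD. Das et al. (2023) bounded the conditional expectation of the gradient noise given one step of the trajectory. Our Lemma A.6 extends their idea to errors that last many steps. Li and Wang (2025) proved a KL bias of order $\eta^2$ under higher smoothness. For strongly log-concave targets with only Lipschitz gradients, a Wasserstein bias of order $\eta$ was proved for LMC by Pedrotti and Whalley (2026) and for SGLD by Paulin and Whalley (2026). Lu et al. (2025) bounded the weak bias of underdamped SVRG and SAGA samplers under convexity. We know of no earlier matching bounds for SVRG-LD or SARAH-LD, and of no separation between them.

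Samplers with a rejection step behave differently. Building on Lee et al. (2021), Chen et al. (2026) obtain $\tilde O(n+\kappa\sqrt{nd})$ queries in total variation, with polylogarithmic dependence on the accuracy. Our results show that unadjusted SVRG-LD has exactly this dependence on $n$ and $d$ at fixed $\kappa$ and $\epsilon$, and they quantify its loss in $\epsilon$.

The proofs borrow several tools. Applying Girsanov's theorem to an auxiliary process that meets the algorithm at the final time follows Arnaudon et al. (2006) and Altschuler and Chewi (2024). We also use the innovation process of filtering theory (Fujisaki et al., 1972) and the forward–backward decomposition of Lyons and Zheng (1988). Reducing quadrature errors to the Brownian case is familiar from Euler schemes with irregular drift (Dareiotis and Gerencsér, 2020).

### 1.4 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\xi\|_p=(\mathbb E|\xi|^p)^{1/p}$. The symbols $\vee$ and $\wedge$ denote maximum and minimum. The constants $c$, $C$ and those hidden in $\lesssim$, $\asymp$ are positive and universal. The notations $\tilde O$ and $\tilde\Theta$ hide polylogarithmic factors in $n$, $d$, $\kappa$ and $1/\epsilon$.

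## 2 Preliminaries

### 2.1 Problem Setting and GLD

Throughout, $n\ge2$. The gradient Langevin Dynamics (GLD)
$$\mathrm dZ=-\nabla F(Z)\,\mathrm dt+\sqrt{2/\gamma}\,\mathrm dW$$
is reversible with respect to $\nu$. We measure accuracy by the KL-divergence $H_\nu(\rho)=\mathbb E_\rho\log(\rho/\nu)$.

### 2.2 Algorithms

**Algorithm 1 (SVRG-LD / SARAH-LD).** Draw $X_0\sim\rho_0$. For $k=0,\dots,K-1$, set
$$X_{k+1}=X_k-\eta v_k+\sqrt{2\eta/\gamma}\,z_k,\qquad z_k\sim N(0,I).$$
If $m$ divides $k$, then $v_k=\nabla F(X_k)$. Otherwise, draw a uniform subset $I_k\subset\{1,\dots,n\}$ of size $B$ and set
$$v_k=v_{k^\circ}+\frac1B\sum_{i\in I_k}\big(\nabla f_i(X_k)-\nabla f_i(X_{k^\circ})\big),\qquad k^\circ=\begin{cases}m\lfloor k/m\rfloor&\text{(SVRG-LD)},\\ k-1&\text{(SARAH-LD)}.\end{cases}$$

All draws are independent, and $\rho_k$ denotes the law of $X_k$. For $K\ge1$, the number $G$ of component gradients used satisfies
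$$n\vee BK\vee\frac{nK}m\le G\le n+K\Big(2B+\frac nm\Big).\tag{1}$$

### 2.3 Assumptions

**Assumption 1.** Each $f_i$ is $C^2$, with $\|\nabla^2f_i\|_{\rm op}\le L$.

**Assumption 2.** For all $\rho$, $H_\nu(\rho)\le\frac1{2\alpha}\mathbb E_\rho|\nabla\log(\rho/\nu)|^2$.

**Assumption 3.** $\rho_0\le e^\Delta\nu$. We write $\bar d=d+\Delta$.

The condition number $\kappa=\gamma L/\alpha$ is at least $1$ (Vempala and Wibisono, 2019). Rescaling $x$ by $\sqrt{\gamma L}$, the values of $f_i$ by $\gamma$ and $\eta$ by $L$, **we assume from now on that $\gamma=L=1$ and $\alpha=1/\kappa$.**

A Gaussian start satisfies Assumption 3. Indeed, LSI gives $\mathrm{Cov}(\nu)\preceq\kappa I$, so the differential entropy of $\nu$ is at most $\frac d2\log(2\pi e\kappa)$. Hence $\log\int e^{-F}\le\frac d2\log(2\pi e\kappa)-\inf F$. Smoothness gives $F(x)-\inf F\le2(F(0)-\inf F)+|x|^2$. Thus $\rho_0=N(0,I/2)$ is admissible with
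$$\Delta=2(F(0)-\inf F)+\tfrac d2\log(2e\kappa).\tag{2}$$

**Definition 1.** Let $\mathcal P(n,d,\kappa)$ be the class of problems satisfying Assumptions 1 and 2 and $F(0)-\inf F\le d$, started from $\rho_0=N(0,I/2)$. A tuning $(\eta,B,m,K)$ is *$\epsilon$-accurate* if $H_\nu(\rho_K)\le\epsilon$ on the whole class. The gradient complexities $G_{\rm SVRG}$ and $G_{\rm SARAH}$ are the smallest costs of an $\epsilon$-accurate tuning of each algorithm.

## 3 Main Results

The two theorems of this section are proved in Appendix A, and their corollaries in Appendix B.

### 3.1 Convergence of SVRG-LD

**Theorem 1.** Let $\delta=m\eta^2/B$. Under Assumptions 1 to 3, $m\eta\le\kappa$ and $\kappa(\eta^2+\delta)\le c$, SVRG-LD satisfies, for all $k\ge1$,
$$H_\nu(\rho_k)\le e^{-k\eta/\kappa}H_\nu(\rho_0)+C\Big(\kappa+\log\frac1\eta\Big)\big(\bar d\eta^2+\bar d^{\,2}\delta^2\big).\tag{3}$$

The condition $B\ge m$ of Kinoshita and Suzuki (2022) is no longer needed, so we may take $B=1$.

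**Corollary 1.1.** For $0<\epsilon\le1$, a tuning with $B=1$ gives
$$G_{\rm SVRG}=\tilde O\Big(n+\kappa^{3/2}\sqrt d\,\big(\epsilon^{-1/2}+n^{1/2}\epsilon^{-1/4}\big)\Big).$$

This improves the bound $\tilde O(\kappa^2(n+d\sqrt n/\epsilon))$ in each of $\kappa$, $d$ and $\epsilon$. For fixed $d$ and $\kappa$ it reads $\tilde O(n+\epsilon^{-1/2})$, so the size of the data and the accuracy contribute additively.

### 3.2 Convergence of SARAH-LD

The same estimate holds for SARAH-LD, with $\delta$ larger by a factor $m$.

**Theorem 2.** Let $\delta=m^2\eta^2/B$. Under Assumptions 1 to 3, $m\eta\le\kappa$ and $\kappa(\eta^2+\delta)\le c$, SARAH-LD satisfies (3). If moreover $m\eta\le1$, the term $\bar d^{\,2}\delta^2$ in (3) can be replaced by
$$\bar d\Big(1+\frac{\bar d}m\Big)\log(em)\,\delta^2+(\bar d\delta)^4.\tag{4}$$

**Corollary 2.1.** For $0<\epsilon\le1$,
$$G_{\rm SARAH}=\tilde O\Big(n+\kappa^{3/2}\sqrt d\,\big(\epsilon^{-1/2}+n^{2/3}\epsilon^{-1/3}\big)\Big).$$
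If $\epsilon\le d^{-3}$, then also $G_{\rm SARAH}=\tilde O\big(\kappa n+\kappa^{3/2}(\sqrt{d/\epsilon}+n^{2/3}(d/\epsilon)^{1/3})\big)$.

**Proof Sketch.** The law of the trajectory depends on the gradient error only through its conditional expectation given the trajectory so far. Suppose a centred error has mean square $\sigma^2$ and lasts for a time $\tau$. Then this conditional expectation has mean square of order at most $\tau\sigma^4$, and its time integral grows diffusively at rate $(\tau\sigma^2)^2$. Both algorithms have $\sigma^2\lesssim\bar dm\eta/B$. However, $\tau=\eta$ for SVRG-LD and $\tau=m\eta$ for SARAH-LD. The integrated discretization error also grows diffusively, at rate $\bar d\eta^2$. Replacing these integrals by their moving averages yields a GLD with a small extra drift that ends exactly at $X_K$.

## 4 Lower Bounds

The following theorem, proved in Appendix C, shows that each source of bias is real.

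**Theorem 3.** There is a universal $\epsilon_0>0$ such that, for $\kappa\ge2$ and $\epsilon\le\epsilon_0$, every $\epsilon$-accurate tuning of either algorithm satisfies
$$K\eta\ge1,\qquad\eta\lesssim\sqrt{\epsilon/d}.\tag{5}$$
If moreover $m\ge4$ and $B\le n/2$, then with $\bar h=m\eta\wedge1$,
$$\bar h^2/B\lesssim\sqrt{\epsilon/d}\qquad\text{for SARAH-LD},\tag{6}$$
$$\eta\bar h/B\lesssim\sqrt\epsilon/d\qquad\text{for both algorithms}.\tag{7}$$

Condition (6) arises because a persistent error inflates the variance of every coordinate. Condition (7) has a different cause. All coordinates share the same mini-batch, which makes them correlated even when the target is a product.

**Corollary 3.1.** For $\kappa\ge2$ and $\epsilon\le\epsilon_0$,
$$G_{\rm SVRG}\wedge G_{\rm SARAH}\gtrsim n+\sqrt{d/\epsilon}+\sqrt{nd}\,\epsilon^{-1/4},\qquad G_{\rm SARAH}\gtrsim n^{2/3}(d/\epsilon)^{1/3}.$$

Together with Corollaries 1.1 and 2.1, this proves the last two rows of Table 1.

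**Remark 1.** Fix $d$ and $\kappa\ge2$. With $B=m=\sqrt n$, both algorithms cost $\tilde\Theta(n+\sqrt{n/\epsilon})$. The lower bound follows from (1) and (5), and the upper bound from (3) with $\eta=\tilde\Theta(\sqrt\epsilon\wedge n^{-1/2})$. So the earlier tie is real for that tuning, which hides the difference between the estimators. At $\epsilon=n^{-2}$, for example, that tuning costs $\tilde\Theta(n^{3/2})$, the best SARAH-LD costs $\tilde\Theta(n^{4/3})$, and the best SVRG-LD costs $\tilde\Theta(n)$.

## 5 Discussion and Conclusion

Our results have three limitations. We do not claim that the dependence on $\kappa$ is optimal. For SARAH-LD with $\epsilon>d^{-3}$, the upper and lower bounds can differ by a factor $d^{1/6}$. Finally, the lower bounds concern the worst case of the last iterate of Algorithm 1 with constant parameters, and they do not apply to other samplers.

Within this scope, the question has a definite answer. Two estimators with the same mean square error can have polynomially different sampling complexities. The recursion that benefits SARAH in optimization makes its errors last a whole epoch, and for sampling this makes SVRG the better choice.

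## A Proof of Theorems 1 and 2

We treat both algorithms at once. Fix $K$, and let $T=K\eta$ and $h=m\eta$. A *block* is a single step for SVRG-LD and an epoch for SARAH-LD. Its duration is $\tau=\eta$ or $\tau=h$ respectively, so $\delta=\tau h/B$ in both theorems. We take $c\le1$, so that $\eta,\delta\le1$.

Let $g_i=\nabla f_i-\nabla F$. These maps are 2-Lipschitz and sum to zero. Put $\zeta_j=0$ if $m\mid j$, and otherwise
$$\zeta_j=\frac1B\sum_{i\in I_j}\big(g_i(X_j)-g_i(X_{j^\circ})\big).$$
The error $e_k=v_k-\nabla F(X_k)$ is the sum of the $\zeta_j$ over the indices $j\le k$ in the block of $k$.

Interpolate the iterates by $\mathrm dX(t)=-v_k\mathrm dt+\sqrt2\,\mathrm dW$ on $[k\eta,(k+1)\eta)$. On this interval, set $e(t)=e_k$ and $b(t)=\nabla F(X(t))-\nabla F(X_k)$. Then
$$\mathrm dX=(-\nabla F(X)+b-e)\,\mathrm dt+\sqrt2\,\mathrm dW.\tag{8}$$
Let $\mathcal F_t$ be generated by $X_0$, by $W$ up to time $t$, and by the $I_j$ with $j\eta\le t$. Let $\mathcal F_j^-$ be defined like $\mathcal F_{j\eta}$ but without $I_j$, so that $\mathbb E[\zeta_j\mid\mathcal F_j^-]=0$. Under LSI, $\nu$ has all moments, and hence so do the iterates.

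We use two standard facts.

**(F1)** Martingale differences in a Euclidean space satisfy $\|\sum_j\xi_j\|_p^2\lesssim\sum_j\|\xi_j\|_p^2$ for $2\le p\le8$. This follows from the Burkholder and Minkowski inequalities.

**(F2)** Call $\xi\in\mathbb R^d$ *$s$-sub-Gaussian* if $\mathbb Ee^{\langle z,\xi\rangle}\le e^{s|z|^2/2}$ for all $z$. Averaging over $z\sim N(0,I/(2s))$ gives $\mathbb Ee^{|\xi|^2/(4s)}\le2^{d/2}$.

### A.1 Preparation for the Proof

The first two lemmas concern an adapted solution, in any filtration for which $W$ is a Brownian motion, of
$$\mathrm dY=(a(Y)+u)\,\mathrm dt+\sqrt2\,\mathrm dW.\tag{9}$$
Here $a$ is Lipschitz and $u$ is progressive with $\mathbb E\int|u|^2<\infty$. We write $Z$ for the solution with $u=0$, and $\mathbb E_x$ when $Z$ starts at $x$.

**Lemma A.1.** Let $\Psi$ be a functional of the path on $[s,t]$ such that $\mathbb E_xe^{\Psi(Z)}\le1$ for all $x$. With $A=\int_s^t|u|^2$,
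$$\mathbb E\Psi(Y)\le\tfrac14\mathbb EA,\qquad\|\Psi(Y)_+\|_4\lesssim1+\|A\|_4.$$

*Proof.* Let $N=2^{-1/2}\int_s^t\langle u,\mathrm dW\rangle$ and $\xi=\Psi(Y)-N-A/4$. If $A$ is bounded, Girsanov's theorem gives $\mathbb Ee^\xi\le1$. In general, switching $u$ off when $\int|u|^2$ reaches $j$ gives $\mathbb E[e^\xi;A<j]\le1$, and we let $j\to\infty$. Thus $\mathbb E\xi\le0$ and $\|\xi_+\|_4\lesssim1$. Finally, $\mathbb EN=0$, and $\|N\|_4\lesssim\|A\|_2^{1/2}$ by the Burkholder–Davis–Gundy inequality. ∎

**Lemma A.2.** Let $a=-\nabla F$ and $Y(0)\sim\rho_0$.

(i) We have $H_\nu(\mathrm{Law}\,Y(T))\le e^{-T/\kappa}H_\nu(\rho_0)+\frac12\int_0^Te^{-(T-t)/\kappa}\|u(t)\|_2^2\,\mathrm dt$.

(ii) If $\|u(t)\|_8^2\le U$ on $[0,T]$, then for $0\le s\le t\le T$ with $t-s\le\kappa$,
$$\|\nabla F(Y(t))\|_8^2\lesssim\bar d+\kappa U,\qquad\|Y(t)-Y(s)\|_8^2\lesssim(t-s)(\bar d+\kappa U).$$

*Proof.* Call a bounded function $\psi$ *admissible* if $\mathbb E_\nu e^\psi\le1$. Let $P_r$ be the semigroup of GLD and $p=1+e^{2r/\kappa}$. By Gross (1975), LSI implies $\|P_rf\|_{L^p(\nu)}\le\|f\|_{L^2(\nu)}$. Hence $\tilde\psi=p\log P_re^{\psi/2}$ is admissible whenever $\psi$ is. Define $\Psi$ by
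$$\psi(Y(s+r))=\tfrac2p\tilde\psi(Y(s))+2\Psi(Y).\tag{10}$$
Then $\mathbb E_xe^{\Psi(Z)}=1$. Note also that $2/p\le e^{-r/\kappa}$.

(i) By the Donsker–Varadhan formula, $H(t):=H_\nu(\mathrm{Law}\,Y(t))$ is the supremum of $\mathbb E\psi(Y(t))$ over admissible $\psi$. So (10) and Lemma A.1 give
$$H(s+r)\le e^{-r/\kappa}H(s)+\tfrac12\int_s^{s+r}\|u\|_2^2.$$
Iterate over a partition of $[0,T]$ and let its mesh tend to zero.

(ii) Let $\mathcal N(t)$ be the supremum of $\|\psi(Y(t))_+\|_4$ over admissible $\psi$. Assumption 3 gives $\mathbb Ee^{\psi(Y(0))-\Delta}\le1$, so $\mathcal N(0)\lesssim1+\Delta$. By (10) and Lemma A.1,
$$\mathcal N(s+r)\le e^{-r/\kappa}\mathcal N(s)+C(1+rU).$$
Using steps of length $\kappa$ and one shorter step, we obtain $\mathcal N(t)\lesssim1+\Delta+\kappa U$.

Integrating $e^{-F(x)-\langle\nabla F(x),z\rangle}\le e^{-F(x+z)+|z|^2/2}$ over $x$ shows that $\nabla F$ is 1-sub-Gaussian under $\nu$. By (F2), $(|\nabla F|^2/4-d)\wedge j$ is admissible. Letting $j\to\infty$ gives the first bound.

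For the second, let $r=t-s>0$ and start $Z$ from $\nu$. By reversibility, both vectors $\pm(Z(r)-Z(0))+\int_0^r\nabla F(Z)$ have law $N(0,2rI)$. Their half difference $Z(r)-Z(0)$ is therefore $2r$-sub-Gaussian. Put
$$\Psi_0(Z)=\Big(\frac{|Z(r)-Z(0)|^2}{8r}-d\Big)\wedge j,\qquad\psi(x)=\log\mathbb E_xe^{\Psi_0(Z)}.$$
Then $\psi$ is admissible by (F2), and Lemma A.1 applies to $\Psi_0(Z)-\psi(Z(0))$. Evaluating on the path of $Y$ over $[s,t]$ gives $\|\Psi_0(Y)_+\|_4\le\mathcal N(s)+C(1+rU)$. Let $j\to\infty$. ∎

We next bound the accumulated discretization error. Let $V=\max_{k<K}\|v_k\|_8^2$.

**Lemma A.3.** For $0\le s\le t\le T$ with $t-s\le1$,
$$\|b(t)\|_8^2\lesssim\eta(d+V),\qquad\Big\|\int_s^tb\Big\|_8^2\lesssim\eta^2(d+V)(t-s).$$

*Proof.* The first bound follows from $|b(t)|\le|X(t)-X_k|$. It implies the second on intervals of length at most $\eta$. We may therefore assume that $s<t$ are multiples of $\eta$. Let $\ell=t-s$.

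Consider first $Z_r=x+\sqrt2W_r$ on $[0,\ell]$. Its reversal $\check Z_r=Z_{\ell-r}$ is a Brownian bridge to $x$:
$$\mathrm d\check Z_r=-\frac{\check Z_r-x}{\ell-r}\,\mathrm dr+\sqrt2\,\mathrm d\check W_r,$$
where $\check W$ is a Brownian motion in the filtration of $\check Z$. Let $g$ be a $C^1$ vector field with bounded Jacobian $J$, and let $w$ be deterministic and piecewise affine. Apply Itô's formula to $g(Z)$ and to $g(\check Z)$, and subtract. The second order terms cancel, leaving
$$2\int_0^\ell w_r\,\mathrm dg(Z_r)=\sqrt2\int_0^\ell w_rJ(Z_r)\,\mathrm dW_r-\sqrt2\int_0^\ell w_{\ell-r}J(\check Z_r)\,\mathrm d\check W_r+\int_0^\ell w_rJ(Z_r)\frac{Z_r-x}r\,\mathrm dr.\tag{11}$$
The left side is defined by integration by parts, and the identity extends from smooth $g$ to $C^1$ by mollification.

Take $g=\nabla F$ and $w_r=\eta\lfloor r/\eta\rfloor+\eta-r$. Then
$$Q(Z):=\int_0^\ell\big(\nabla F(Z_r)-\nabla F(Z_{\eta\lfloor r/\eta\rfloor})\big)\mathrm dr=\int_0^\ell w_r\,\mathrm dg(Z_r).$$
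The two stochastic integrals in (11) are $2\eta^2\ell$-sub-Gaussian. The norm of the last term is at most $2\eta\sqrt\ell$ times the average of $|Z_r-x|/\sqrt r$ under the probability measure $\mathrm dr/(2\sqrt{r\ell})$. Since $(Z_r-x)/\sqrt r\sim N(0,2I)$, (F2) and Jensen's inequality yield
$$\mathbb E_x\exp\big(c|Q(Z)|^2/(\eta^2\ell)\big)\le2^{d/2}.$$
Apply Lemma A.1 with $a=0$, $Y=X$, $u=-v_k$ on step $k$, and $\Psi=c|Q|^2/(\eta^2\ell)-d$. Here $Q(X)=\int_s^tb$ and $\|A\|_4\le\ell V\le V$, which gives the claim. ∎

The next lemma turns a perturbation with small increments into a small drift.

**Lemma A.4.** Suppose $\mathrm dX=-\nabla F(X)\mathrm dt+\mathrm dR+\sqrt2\,\mathrm dW'$, where $W'$ is a Brownian motion in some filtration, $X$ and $R$ are adapted, and $R$ has Lipschitz paths and vanishes on $(-\infty,0]$. Let $\mu(\ell)$ be the supremum of $\|R(t)-R(s)\|_p$ over $s\le t\le T$ with $t-s\le\ell$. Let $\ell(t)$ be either $1$ or $1\wedge(T-t)$, and set
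$$\bar R(t)=\int_0^1R(t-\theta\ell(t))\,\mathrm d\theta,\qquad Y=X-R+\bar R.$$
Then $Y(0)=X_0$, and $Y$ solves (9), driven by $W'$, with $a=-\nabla F$. For almost every $t$, writing $\ell=\ell(t)$,
$$\|X-Y\|_p\le\mu(\ell),\qquad\|\bar R'\|_p\le2\mu(\ell)/\ell,\qquad\|u\|_p\le3\mu(\ell)/\ell.$$
For the second choice of $\ell(t)$, we have $Y(T)=X(T)$.

*Proof.* The first bound and the endpoint values follow from the definition. Differentiating $\bar R(t)=\ell^{-1}\int_{t-\ell}^tR$ gives
$$\bar R'(t)=\frac{R(t)-R(t-\ell)}\ell-\ell'\,\frac{\bar R(t)-R(t-\ell)}\ell,$$
and $|\ell'|\le1$. Finally, $u=\bar R'+\nabla F(Y)-\nabla F(X)$ and $\ell\le1$. ∎

From now on, the hypotheses of Theorem 1 or 2 are in force. Let $\sigma^2=\max_{k<K}\|e_k\|_8^2$. Let $M$ be the smallest number $M\ge d$ such that, for all $0\le s\le t\le T$ with $t-s\le\kappa$,
$$\|\nabla F(X(t))\|_8^2\le M,\qquad\|X(t)-X(s)\|_8^2\le M(t-s).$$
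It is finite because $T$ is finite.

**Lemma A.5.** We have $M\lesssim\bar d$, $\ \sigma^2\lesssim h\bar d/B$, and $\eta^2(d+V)\lesssim(\eta^2+\delta^2)\bar d$.

*Proof.* Given $\mathcal F_j^-$, reveal the elements of $I_j$ one at a time. This writes $\zeta_j$ as a sum of $B$ martingale differences, each of norm at most $4|X_j-X_{j^\circ}|/B$. By (F1),
$$\|\zeta_j\|_8^2\lesssim\|X_j-X_{j^\circ}\|_8^2/B.$$
The right side is at most $hM/B$ for SVRG-LD, as $h\le\kappa$, and at most $\eta M/B$ for SARAH-LD. Using (F1) again, in both cases
$$\sigma^2\lesssim hM/B,\qquad\tau\sigma^2\lesssim\delta M,\qquad\eta^2(d+V)\lesssim\eta^2M+\eta\delta M\lesssim(\eta^2+\delta^2)M.$$
It remains to bound $M$.

The integrals of $e$ over the intersections of $[s,t]$ with successive blocks are martingale differences. Hence $\|\int_s^te\|_8^2\lesssim\tau\sigma^2(t-s)$. Together with Lemma A.3, this shows that $R(t)=\int_0^t(b-e)$ satisfies
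$$\|R(t)-R(s)\|_8^2\le\beta^2(t-s)\quad\text{for }t-s\le1,\qquad\beta^2=C(\eta^2+\delta)M.$$
Apply Lemma A.4 to (8) with $\ell\equiv1$ and $p=8$, so that $\|u\|_8\le3\beta$. The increments of $X-Y=R-\bar R$ have $L^8$ norm at most $3\beta\sqrt{t-s}$. For $t-s\le1$ this follows from the bounds on $R$ and $\bar R'$, and otherwise from $\|X-Y\|_8\le\beta$. Lemma A.2(ii) applied to $Y$ now gives
$$M\lesssim\bar d+\kappa\beta^2\lesssim\bar d+\kappa(\eta^2+\delta)M.$$
For small enough $c$, the last term is absorbed into the left side. ∎

We now estimate the part of the error that can be inferred from the trajectory. Let $\mathcal G_t=\sigma(X(s):s\le t)$, and write $\hat\xi(t)=\mathbb E[\xi(t)\mid\mathcal G_t]$ for a process $\xi$. Define
$$\Sigma(t)=\mathrm{Cov}(e(t)\mid\mathcal G_t),\qquad\Sigma_*=\sup_{t<T}\|\Sigma(t)\|_2.$$

**Lemma A.6.** The process $\widehat W(t)=W(t)-2^{-1/2}\int_0^t(e-\hat e)$ is a $\mathcal G_t$-Brownian motion, and
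$$\|\hat e(t)\|_2^2\le\tau\Sigma_*^2,\qquad\Big\|\int_s^t\hat e\Big\|_2^2\le\tau^2\Sigma_*^2(t-s),\qquad\tau\Sigma_*\lesssim\bar d\delta.$$

*Proof.* By (8), $\widehat W$ is $\mathcal G_t$-adapted. It is a continuous $\mathcal G_t$-martingale with the quadratic variation of $W$, so Lévy's characterization applies.

Let $\iota$ range over the finitely many sequences of batches. Given $\iota$, the drift $v^\iota(t)$ and the error $e^\iota(t)$ are functions of the past trajectory. By the Cameron–Martin formula on each step and Bayes' rule, the conditional probability of $\iota$ given $\mathcal G_t$ is
$$\pi_t(\iota)\propto\exp\Big(-\frac12\int_0^t\langle v^\iota,\mathrm dX\rangle-\frac14\int_0^t|v^\iota|^2\Big).$$
It is continuous in $t$, and Itô's formula gives
$$\mathrm d\pi_t(\iota)=-2^{-1/2}\pi_t(\iota)\langle e^\iota-\hat e,\mathrm d\widehat W\rangle.$$

Consider a process $\xi$ with all moments that, on step $k$, equals a function $\xi_k$ of $X_0,\dots,X_k$ and the batches up to step $k$. Within each step,
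$$\mathrm d\hat\xi=-2^{-1/2}\,\mathrm{Cov}(\xi,e\mid\mathcal G_t)\,\mathrm d\widehat W.$$
Suppose also that $\xi_k$ is a sum, over the indices $j\le k$ of its block, of terms that are centred given $\mathcal F_j^-$. Since $\mathcal G_{j\eta}\subset\mathcal F_j^-$, the process $\hat\xi$ vanishes at the start $t_0$ of the block and has no jumps inside it. Therefore
$$\|\hat\xi(t)\|_2^2=\frac12\int_{t_0}^t\mathbb E\big|\mathrm{Cov}(\xi(s),e(s)\mid\mathcal G_s)\big|^2\,\mathrm ds.\tag{12}$$

Taking $\xi=e$ gives the first bound. Since $\mathbb E[\hat e(t)\mid\mathcal G_{t_0}]=0$, the integrals of $\hat e$ over different blocks are orthogonal, which gives the second. Finally, $|\Sigma(t)|\le\mathbb E[|e(t)|^2\mid\mathcal G_t]$, so $\Sigma_*\le\sigma^2$. Lemma A.5 then gives the third. ∎

The last lemma is needed only for the refinement (4).

**Lemma A.7.** For SARAH-LD with $h\le1$, the quantity $h^2\Sigma_*^2$ is at most a constant times (4).

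*Proof.* Let $\Lambda_k=\sum_j\mathbb E[\zeta_j\zeta_j^\top\mid\mathcal F_j^-]$, where the sum runs over $j\le k$ in the epoch of $k$. Then
$$\Lambda_k=\frac{n-B}{B(n-1)}\cdot\frac1n\sum_{i=1}^nA_iA_i^\top,$$
where $A_i$ has the columns $g_i(X_j)-g_i(X_{j-1})$ for $m\lfloor k/m\rfloor<j\le k$. In particular, $\Lambda_k$ is $\mathcal G_{k\eta}$-measurable.

Formula (12) applies to $\xi_k=e_ke_k^\top-\Lambda_k$. The Cauchy–Schwarz inequality, applied to each entry of $ee^\top$, gives
$$|\mathrm{Cov}(\xi,e\mid\mathcal G_s)|^2\le\|\Sigma(s)\|_{\rm op}\,\mathbb E[|e(s)|^4\mid\mathcal G_s].$$
Hence $\|\hat\xi\|_2^2\le h\Sigma_*\sigma^4$. On step $k$ we have $0\preceq\Sigma\preceq\Lambda_k+\hat\xi$, so $\Sigma_*\le\max_k\|\Lambda_k\|_2+\sigma^2\sqrt{h\Sigma_*}$. This yields
$$h\Sigma_*\lesssim h\max_k\|\Lambda_k\|_2+(\bar d\delta)^2.\tag{13}$$

To bound $\|A_i\|_{\rm op}$, first form the matrix $A_i$ from $Z_r=x+\sqrt2W_r$. Applying (11) to each column gives $2A_i=A^{(1)}+A^{(2)}+A^{(3)}$. For unit vectors $z$ and $w$, both $z^\top A^{(1)}w$ and $z^\top A^{(2)}w$ are $8\eta$-sub-Gaussian. The operator norm is at most twice the maximum of such a form over a pair of $1/4$-nets, and there are at most $9^{d+m}$ pairs of net points.

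For the third matrix, let $c_j=\int_{(j-1)\eta}^{j\eta}r^{-1/2}\mathrm dr\le2\sqrt{\eta/j}$. Then
$$|A^{(3)}|^2\le4\sum_jc_j\int_{(j-1)\eta}^{j\eta}\frac{|Z_r-x|^2}r\,\frac{\mathrm dr}{\sqrt r},\qquad\sum_jc_j^2\le4\eta\log(em).$$
By (F2), summation over the nets and Jensen's inequality,
$$\mathbb E_x\exp\Big(\frac{c\|A_i\|_{\rm op}^2}{\eta\log(em)}\Big)\le e^{3(d+m)}.$$

Return now to the algorithm. Since $h\le1$, Lemma A.5 gives $hV\lesssim\bar d$. Lemma A.1 with $a=0$ therefore shows that $\|A_i\|_{\rm op}^2$ has $L^2$ norm $\lesssim\eta\log(em)(m+\bar d)$. By Lemma A.5, $|A_i|^2$ has $L^2$ norm $\lesssim m\eta\bar d$. As $|A_iA_i^\top|\le\|A_i\|_{\rm op}|A_i|$, we obtain
$$\|\Lambda_k\|_2^2\lesssim\frac{h^2}{B^2}\,\bar d\Big(1+\frac{\bar d}m\Big)\log(em).$$
Insert this into (13). ∎

### A.2 Main Proof

By Lemma A.6, equation (8) can be rewritten in the filtration $\mathcal G_t$ as
$$\mathrm dX=-\nabla F(X)\,\mathrm dt+\mathrm dR+\sqrt2\,\mathrm d\widehat W,\qquad R(t)=\int_0^t(b-\hat e).$$
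Let $\beta^2=(\eta^2+\delta^2)\bar d+\tau^2\Sigma_*^2$. Lemmas A.3, A.5 and A.6 and the inequality $\tau\ge\eta$ give $\|R'(t)\|_2^2\lesssim\beta^2/\eta$. They also give $\|R(t)-R(s)\|_2^2\lesssim\beta^2(t-s)$ for $t-s\le1$. Thus, for $p=2$,
$$\mu(\ell)^2\lesssim\beta^2\Big(\ell\wedge\frac{\ell^2}\eta\Big),\qquad0<\ell\le1.$$
Lemma A.4 with $\ell(t)=1\wedge(T-t)$ produces a process $Y$ with $Y(0)=X_0$, $Y(T)=X_K$ and $\|u(t)\|_2^2\lesssim\beta^2/(\ell(t)\vee\eta)$. By Lemma A.2(i),
$$H_\nu(\rho_K)-e^{-T/\kappa}H_\nu(\rho_0)\lesssim\beta^2\int_0^\infty\frac{e^{-r/\kappa}}{(r\wedge1)\vee\eta}\,\mathrm dr\le\beta^2\Big(1+\log\frac1\eta+\kappa\Big).$$
Bounding $\tau\Sigma_*$ by Lemma A.6 proves (3) for both algorithms. Bounding it by Lemma A.7 proves the refinement (4). ∎

## B Proof of Corollaries 1.1 and 2.1

By (2), we may take $\bar d=3d+\frac d2\log(2e\kappa)$ on $\mathcal P(n,d,\kappa)$, and $H_\nu(\rho_0)\le\bar d$. Let
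$$K=\Big\lceil\frac\kappa\eta\log\frac{2\bar d}\epsilon\Big\rceil,\qquad\lambda=C'\log\frac{2nd\kappa}\epsilon.$$
The first term of (3) is then at most $\epsilon/2$. In each case below, a large universal $C'$ ensures that $\kappa(\eta^2+\delta)\le c$ and that the bias term is at most $\epsilon/2$.

**SVRG-LD.** Take
$$B=1,\qquad\eta^{-1}=\lambda\sqrt{\kappa d}\,(\epsilon^{-1/2}+n^{1/2}\epsilon^{-1/4}),\qquad m=n\wedge\lfloor\kappa/\eta\rfloor.$$
Then $\eta^2\le\epsilon/(\lambda^2\kappa d)$ and $\delta\le\sqrt\epsilon/(\lambda^2\kappa d)$. Since $n/m\le1+2n\eta/\kappa$, inequality (1) gives $G=\tilde O(n+\kappa/\eta)$.

**SARAH-LD.** Take
$$B=\lceil n^{2/3}\epsilon^{1/6}\rceil,\qquad\eta^{-1}=\lambda\sqrt{\kappa d/\epsilon},\qquad m=\lceil\sqrt B\,\epsilon^{-1/4}\rceil\wedge\lfloor\kappa/\eta\rfloor.$$
Then $\delta\le4\sqrt\epsilon/(\lambda^2\kappa d)$ and $B+n/m\lesssim1+n^{2/3}\epsilon^{1/6}+n\eta/\kappa$. Inequality (1) gives the first bound of Corollary 2.1.

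**SARAH-LD with $\epsilon\le d^{-3}$.** Let $D=d/\epsilon\ge d^4$. Keep the same $\eta$, and take
$$B=\lceil n^{2/3}D^{-1/6}\rceil,\qquad m=\lceil\sqrt B\,D^{1/4}\rceil\wedge\lfloor1/\eta\rfloor.$$
Then $m\ge d$ and $\delta\le4/(\lambda^2\kappa\sqrt D)$. Since $d/D=\epsilon$ and $d^4/D^2\le\epsilon$, the refined bias (4) is small enough. Finally, $B+n/m\lesssim1+n^{2/3}D^{-1/6}+n\eta$, and (1) gives the second bound. ∎

## C Proof of Theorem 3 and Corollary 3.1

### C.1 Preparation for the Proof

All our instances have $F(x)=|x-x_*|^2/4$ with $|x_*|^2\le d$. Thus $\nu=N(x_*,2I)$, which satisfies LSI with constant $1/2$.

**Lemma C.1.** Let $X\sim\rho$ with $H_\nu(\rho)\le\epsilon\le1$.

(i) We have $|\mathbb EX-x_*|^2\le4\epsilon$ and $\big|d^{-1}\mathbb E|X-x_*|^2-2\big|\lesssim\sqrt{\epsilon/d}$.

(ii) Let $x_*=0$ and $d\ge2$. Suppose the coordinates $X^1,\dots,X^d$ are i.i.d. given a $\sigma$-field $\mathcal S$. Then $\mathrm{Var}(\mathbb E[\varphi(X^1)\mid\mathcal S])\lesssim\sqrt\epsilon/d$ whenever $|\varphi|\le1$.

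*Proof.* We use the inequality $t\,\mathbb E_\rho U\le\epsilon+\log\mathbb E_\nu e^{tU}$.

For (i), linear functions $U$ give the bound on the mean. For $U=|x-x_*|^2/2-d$, we have $\log\mathbb E_\nu e^{tU}\lesssim t^2d$ when $|t|\le1/4$. Take $t=\pm\frac14\sqrt{\epsilon/d}$.

For (ii), let $\varphi_0=\varphi-\mathbb E_{N(0,2)}\varphi$ and
$$U=\frac1d\sum_{j\ne l}\varphi_0(x^j)\varphi_0(x^l)=\Big(\frac1{\sqrt d}\sum_j\varphi_0(x^j)\Big)^2-\frac1d\sum_j\varphi_0(x^j)^2.$$
Then $\mathbb E_\nu U=0$. Hoeffding's lemma and (F2) give $\mathbb E_\nu e^{|U|/4}\le\sqrt2\,e$, so $\log\mathbb E_\nu e^{tU}\lesssim t^2$ for $|t|\le1/8$. Taking $t=\sqrt\epsilon/8$ yields $\mathbb E_\rho U\lesssim\sqrt\epsilon$. On the other hand, $\mathbb E_\rho U=(d-1)\,\mathbb E\big[\mathbb E[\varphi_0(X^1)\mid\mathcal S]^2\big]$. ∎

**The instances.** Choose $s_i\in\{-1,0,1\}$ with $\sum_is_i=0$ and at most one zero. For a smooth function $\Phi$ whose derivative $\phi$ is 1-Lipschitz, let
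$$f_i(x)=\frac{|x|^2}4+\frac{s_i}4\sum_{l=1}^d\Phi(x^l).$$
The Hessians lie between $I/4$ and $3I/4$, so the problem belongs to $\mathcal P(n,d,\kappa)$.

Set $S_k=0$ if $m\mid k$, and $S_k=\frac1{4B}\sum_{i\in I_k}s_i$ otherwise. These variables are independent and centred. For $B\le n/2$ and $m\nmid k$,
$$\mathbb ES_k^2=\frac{n-B}{16B(n-1)}\cdot\frac1n\sum_is_i^2\asymp\frac1B,\qquad\|S_k\|_4^2\lesssim\frac1B.$$

Given all the $S_k$, the coordinates of Algorithm 1 are i.i.d. With $q=1-\eta/2$, the first coordinate follows
$$x_{k+1}=qx_k-\eta e_k+\sqrt{2\eta}\,z_k.$$
Here $e_k$ is the sum of $\zeta_j=S_j(\phi(x_j)-\phi(x_{j^\circ}))$ over $j\le k$ in the block of $k$, with blocks and $\tau$ as in Appendix A.

Let $a$ be the first index of a block. Put $y_k=x_k$ for $k\le a$, and $y_{k+1}=qy_k+\sqrt{2\eta}\,z_k$ for $k\ge a$. The sequence $(y_k)$ is independent of $(S_k)_{k\ge a}$. The difference $D_k=x_k-y_k$ satisfies, for $k\ge a$,
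$$D_{k+1}=qD_k-\eta e_k,\qquad D_K=-\sum_{k=a}^{K-1}w_k\zeta_k,\qquad w_k=\eta\sum_jq^{K-1-j}\le\tau.\tag{14}$$
The last sum runs over the indices $j$ with $k\le j<K$ in the block of $k$.

Finally, if $4\ell\le m$, any $4\ell$ consecutive indices meet at most two epochs. They therefore contain indices $b,\dots,b+2\ell-1$ lying in a single epoch. We call such a set a *window*.

### C.2 Main Proof

Fix an $\epsilon$-accurate tuning. We decrease $\epsilon_0$ finitely many times along the way.

**Proof of (5).** Take $f_i=F$ for all $i$, so that both algorithms reduce to LMC. For $x_*=(1,\dots,1)$ we have $\mathbb EX_K-x_*=-q^Kx_*$. Lemma C.1(i) gives $q^{2K}\le4\epsilon/d$, and in particular $\eta<4$. For $x_*=0$,
$$\frac{\mathbb E|X_K|^2}d=\frac{q^{2K}}2+\frac{2(1-q^{2K})}{1-\eta/4}\ge2\Big(1-\frac{4\epsilon}d\Big)\Big(1+\frac\eta4\Big).$$
Lemma C.1(i) now gives $\eta\lesssim\sqrt{\epsilon/d}$. For small $\epsilon_0$ we thus have $\eta\le1/4$ and $q\ge e^{-\eta}$. Then $e^{-2K\eta}\le4\epsilon$, so $K\eta\ge1$.

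From now on, $m\ge4$ and $B\le n/2$.

**Proof of (6).** Take $\phi(x)=x$ and $a=0$. Then $y$ is the run on the instance $\Phi=0$. By Lemma C.1(i), both $\mathbb Ex_K^2$ and $\mathbb Ey_K^2$ equal $2+O(\sqrt{\epsilon/d})$.

The $\zeta_k$ are orthogonal to each other and to $y_K$. Moreover, $\mathbb E\zeta_k^2=\mathbb ES_k^2\,\mathbb E(x_k-x_{k-1})^2\ge2\eta\,\mathbb ES_k^2$. So (14) gives
$$\sqrt{\epsilon/d}\gtrsim\mathbb Ex_K^2-\mathbb Ey_K^2\gtrsim\frac\eta B\sum_{k<K,\ m\nmid k}w_k^2.$$
Let $\ell=\lfloor(m\wedge\eta^{-1})/4\rfloor\ge1$, so that $\ell\eta\asymp\bar h$. The last $\lfloor1/\eta\rfloor$ indices below $K$ contain $\gtrsim1/(\ell\eta)$ disjoint windows. In each window, the $\ell$ indices $k=b+1,\dots,b+\ell$ are not multiples of $m$ and have $w_k\ge\ell\eta/e$. The sum is therefore $\gtrsim\bar h^2/\eta$, which proves (6).

**Proof of (7).** For $d=1$, the claim follows from (5), so let $d\ge2$. Let $h_0\le1/2$ be a small universal constant, which is fixed in Steps 1 and 2. The implicit constants in these two steps do not depend on it.

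For SARAH-LD with $m\eta>h_0$, (5) and (6) give $\eta/B\lesssim\epsilon/d$, which implies (7). So for SARAH-LD we assume $m\eta\le h_0$. Define
$$\ell=\Big\lfloor\frac{m\wedge(h_0/\eta)}4\Big\rfloor,\qquad\theta=\ell\eta,\qquad\omega=\frac4{\sqrt\theta},\qquad\phi(x)=\frac{\sin\omega x}\omega.$$
By (5), $\ell\ge1$ for small $\epsilon_0$. Choose a window $b,\dots,b+2\ell-1$ among the last $4\ell$ indices below $K$. For SVRG-LD let $a=b$. For SARAH-LD let $a=m\lfloor b/m\rfloor$, and note that $4\ell\le m\le7\ell$, so that $\tau\asymp\theta$. In both cases $K-a\le11\ell$. Put $\varrho=\tau\theta/B$. By (5) for SVRG-LD and by (6) for SARAH-LD,
$$\varrho\lesssim\sqrt{\epsilon/d}.\tag{15}$$

*Step 1: moments.* Let $\mathcal E=\max_{k<K}\|e_k\|_4$. Solving the linear recursion gives $\|x_k\|_4\lesssim1+\mathcal E$, and hence $\|x_k-x_{k-1}\|_4^2\lesssim\eta(1+\mathcal E^2)$.

For SVRG-LD, $|e_k|\le2|S_k|/\omega$. For SARAH-LD, (F1) gives $\mathcal E^2\lesssim\theta(1+\mathcal E^2)/B$. So for small $h_0$ we have $\mathcal E^2\lesssim\theta/B$ in both cases. It follows that $\|y_k\|_4\lesssim1$ and $\|y_k-y_{k-1}\|_4^2\lesssim\eta$.

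Now sum the recursion in (14), using (F1) for SVRG-LD and the triangle inequality for SARAH-LD. This gives $\|D_k\|_4^2\lesssim\theta\tau\mathcal E^2$, and therefore
$$\omega^2\|D_k\|_4^2\lesssim\varrho,\qquad\|D_k-D_{k-1}\|_2^2\lesssim\eta^2\theta/B\le\eta\varrho.\tag{16}$$

*Step 2: correlations.* Let $\Gamma_k=\mathbb E[\sin(\omega y_K)\sin(\omega y_k)]$. We claim that
$$\Gamma_k-\Gamma_j\ge c\qquad\text{whenever }j\le b\text{ and }b+\ell\le k<K.\tag{17}$$
Given $y_0,\dots,y_k$, the variable $y_K$ has law $N(py_k,s)$, where $p=q^{K-k}\ge1-2\theta$ and $s\le8\theta$. Hence
$$e^{\omega^2s/2}(\Gamma_k-\Gamma_j)=\tfrac12\mathbb E\cos(\omega(1-p)y_k)-\tfrac12\mathbb E\cos(\omega(1+p)y_k)-\mathbb E[\sin(\omega py_k)\sin(\omega y_j)].$$
The first term is at least $\frac12(1-32\theta\,\mathbb Ey_k^2)$, which is at least $1/4$ for small $h_0$. Given $y_0,\dots,y_b$, the variable $y_k$ is Gaussian with variance at least $2\theta q^{2\ell}\ge\theta$. Since $p^2\ge1/2$, each of the other two expectations is at most $e^{-4}$ in absolute value. As $\omega^2s/2\le64$, this proves (17).

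The constant $h_0$ is now fixed, and $\theta\asymp\bar h$.

*Step 3: linearization.* Write $\zeta_k=S_k(\phi(y_k)-\phi(y_{k^\circ}))+S_k\chi_k$ for $a\le k<K$ with $m\nmid k$. For SVRG-LD, $|\chi_k|\le|D_k|+|D_{k^\circ}|$, so $\|\chi_k\|_2^2\lesssim\theta\varrho$ by (16). For SARAH-LD, the bounds $|\phi'|\le1$ and $|\phi''|\le\omega$ give
$$|\chi_k|\le|D_k-D_{k-1}|+\omega|D_{k-1}|\,|y_k-y_{k-1}|,$$
so $\|\chi_k\|_2^2\lesssim\eta\varrho$ by (16). The terms $S_k\chi_k$ are orthogonal, and $S_k$ is independent of $\chi_k$. Thus in both cases
$$\omega^2\Big\|\sum_kw_kS_k\chi_k\Big\|_2^2\lesssim\frac{\ell\tau^2}{\theta B}\max_k\|\chi_k\|_2^2\lesssim\varrho^2.$$
Expand $\cos(\omega x_K)$ around $y_K$. By (16), the second order remainder has $L^2$ norm $\lesssim\varrho$. Conditioning on $\mathcal S'=\sigma(S_a,\dots,S_{K-1})$, which is independent of $y$, we obtain
$$\mathbb E[\cos(\omega x_K)\mid\mathcal S']=\mathbb E\cos(\omega y_K)+\sum_{a\le k<K,\ m\nmid k}w_k(\Gamma_k-\Gamma_{k^\circ})S_k+\mathcal R,\qquad\|\mathcal R\|_2\lesssim\varrho.\tag{18}$$

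*Step 4: conclusion.* For SVRG-LD, consider the $\ell$ indices $k=b+\ell,\dots,b+2\ell-1$. Each has $k^\circ\le b$ and $w_k\ge\eta/2$, and (17) applies to it. Hence
$$\sum_kw_k^2(\Gamma_k-\Gamma_{k^\circ})^2\gtrsim\ell\eta^2=\eta\theta.$$
For SARAH-LD, consider $k=b+1,\dots,b+\ell$. Each has $w_k\ge\theta/2$, and the differences $\Gamma_k-\Gamma_{k-1}$ sum to $\Gamma_{b+\ell}-\Gamma_b\ge c$. By the Cauchy–Schwarz inequality, the same sum of squares is $\gtrsim\theta^2/\ell=\eta\theta$.

So the sum in (18) has variance $\gtrsim\eta\theta/B$ for both algorithms. The left side of (18) has variance $\lesssim\sqrt\epsilon/d$, by Lemma C.1(ii) with $\mathcal S=\sigma(S_0,\dots,S_{K-1})\supset\mathcal S'$. Using (15), we conclude that
$$\frac{\eta\theta}B\lesssim\frac{\sqrt\epsilon}d+\varrho^2\lesssim\frac{\sqrt\epsilon}d.$$
This is (7), and Theorem 3 is proved. ∎

**Proof of Corollary 3.1.** If $m<4$ or $B>n/2$, then (1) and (5) give $G\gtrsim nK\gtrsim n\sqrt{d/\epsilon}$, which dominates all the claimed terms.

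Otherwise, (1) and (5) give $G\ge B/\eta\gtrsim\sqrt{d/\epsilon}$ and $G\ge n/\bar h\ge n$. By (7), both algorithms satisfy
$$G^2\ge\frac{nB}{\eta\bar h}\gtrsim\frac{nd}{\sqrt\epsilon}.$$
By (5) and (6), SARAH-LD also satisfies
$$G^3\ge\frac{n^2}\eta\cdot\frac B{\bar h^2}\gtrsim\frac{n^2d}\epsilon.$$
Taking roots completes the proof. ∎
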